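\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[mathscr]{euscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\sS}{\mathscr{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mOm}{\boldsymbol{\Omega}}
\newcommand{\mZero}{\mathbf{0}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
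\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Ncp}{N_{\mathrm{CP}}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Two-Thirds Law for Oracle-Assisted Compressive Recovery of Separated OFDM Subcarriers under Worst-Case Timing Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how much a sub-Nyquist OFDM receiver must amplify noise when one measurement matrix has to serve every timing offset. The signal has $K$ active subcarriers and is observed for $N_b$ symbol periods, with $M$ measurements per period and $K\le M\le 2K$. An oracle reveals the active subcarriers before the matrix is designed, and the offset and the two boundary symbols afterwards. We prove that the best achievable worst-case noise gain has order $\Lambda=\min\{(K/(M-K))^{2/3},N_b^2\}$, provided that the active subcarriers are at least a large constant times $\Lambda$ apart. We first derive the lower bound, which holds for every measurement matrix, from a quantitative winding number argument. Then we attain it with an explicit matrix, in which each spare measurement is shared by many subcarriers through a tree. The loss is due to the uncertainty in the offset: for any one offset known in advance, $M=K$ measurements give a noise gain of at most two.
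\end{abstract}

\section{Introduction}
\label{sec:intro}
A cognitive radio often has to observe a wide band in which only a few OFDM subcarriers are active. An Analog-to-Information Converter (AIC) \cite{tropp10} lowers the cost of doing so by replacing each block of $N$ Nyquist samples with $M<N$ linear measurements. Since the AIC is not synchronized to the transmitter, each block overlaps two OFDM symbols, and the same measurement matrix is used whatever the timing offset $d$ happens to be.

Razavi, Valkama and Cabric \cite{rvc15} analyzed this situation for $K$ active subcarriers and $N_b$ blocks. Their theorems concern the oracle-assisted case, where the active set is known. They state that the system matrix can have full column rank only if $K\le d\le N-K$, and that for these offsets a random matrix gives full column rank as soon as $M\ge K+K/N_b$. In terms of rank, therefore, a long observation makes the offset almost free. Rank, however, does not tell how much noise reaches the recovered symbols. The known losses of compressive receivers, such as noise folding \cite{ariascastro11} and the minimax capacity loss of \cite{chen13}, do not settle this question. They arise because the sampler does not know the support, and they do not involve the offset.

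On the other hand, offsets are known to obstruct sampling at the critical rate. In a shift-invariant space, a zero of the Zak transform produces an offset at which sampling is unstable \cite{janssen93}; see \cite{hogan09} for the related synchronization problem. The same topological fact underlies the Balian--Low theorem and its finite version \cite{nitzan19}. In matrix form it says that a continuous quasiperiodic matrix function of two variables can have full rank everywhere if and only if it is not square \cite[Theorem 1.11]{caragea26}. This suggests that one spare measurement restores the rank, but gives no estimate of the conditioning. Such estimates exist for Gabor frames of density $1+\epsilon$. The lower frame bound has order $\epsilon$ for the Gaussian window \cite{bgl10}, and is $O(\epsilon^{s/2})$ for windows in the modulation space $M^1_s$, $1\le s\le2$ \cite{grs24}. These results concern time-frequency shifts of a fixed continuous window. They cover neither the rectangular OFDM pulse nor an optimization over all samplers.

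{\bf Our contribution:} We determine how far the rank guarantee of \cite{rvc15} can be strengthened to a guarantee against noise. We give the decoder the offset and the two boundary symbols, and we let the matrix depend on the active set. Let $\Gamma^\star$ be the noise gain of the best such matrix at its worst offset. We prove that
\begin{equation}
\Gamma^\star\asymp\Lambda\triangleq\min\Big\{\Big(\frac{K}{M-K}\Big)^{2/3},\,N_b^2\Big\}
\label{eq:law}
\end{equation}
for $K\le M\le 2K$, whenever the active subcarriers are at least a large constant times $\Lambda$ apart. The first term is read as infinite when $M=K$. For such subcarriers, at the smallest $M$ allowed by \cite{rvc15}, the optimal gain grows like $\min\{N_b,K\}^{2/3}$. We are not aware of an earlier proof of either half of (\ref{eq:law}). The lower bound also applies to receivers that know less, and it extends, with a logarithmic loss, to typical random active sets. The upper bound uses the oracle and has a large constant; its role is to show that the exponent is exact.

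{\bf Paper organization:} Section \ref{sec:model} sets up the model and defines the noise gain. Section \ref{sec:effects} states both bounds and proves the lower one. Section \ref{sec:design} constructs the measurement matrices, first for a known and then for an unknown offset. Section \ref{sec:examples} treats some special cases and Section \ref{sec:conclusion} concludes. The construction is analyzed in the Appendix.

{\bf Notations and Mathematical Preliminaries:} We write $j=\sqrt{-1}$. The symbols $\|\cdot\|$, $\smin(\cdot)$, $(\cdot)^H$ and $(\cdot)^\dagger$ stand for the Euclidean or spectral norm, the smallest singular value, the conjugate transpose and the pseudoinverse. In subscripts, $[a,b)$ is an interval of integers. The relation $x\lesssim y$ means $x\le cy$ with an absolute constant $c$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The variable $\lambda=e^{j\theta}$ always lies on the unit circle.

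We use the following inequality of Montgomery and Vaughan \cite[Theorem 1]{mv74}. If the real numbers $\xi_k$ are at least $\epsilon$ apart modulo one, then for all complex $f_k$,
\begin{equation}
\Big|\sum_{k\ne l}\frac{f_k\bar f_l}{\sin\pi(\xi_k-\xi_l)}\Big|\le\frac1\epsilon\sum_k|f_k|^2 .
\label{eq:mv}
\end{equation}

\section{System Model}
\label{sec:model}
We use the signal model of \cite{rvc15}. There are $N_o$ subcarriers, and a set $\sS$ of $K$ of them is active. With a cyclic prefix of length $0\le\Ncp\le N_o$, a symbol has $N=N_o+\Ncp$ samples. Throughout the paper,
\[
2K\le N,\qquad N_b\ge2,\qquad M=K+r,\quad 0\le r\le K,
\]
so that $r$ counts the spare measurements per block.

For an integer $t$, let $\vg_t$ be the row vector with entries $N_o^{-1/2}e^{j2\pi k(t-\Ncp)/N_o}$, $k\in\sS$. For an interval $I$, let $\mG_I$ have the rows $\vg_t$, $t\in I$. The columns of the complex $M\times N$ measurement matrix $\mA$ are numbered from zero, and $\mA_I$ consists of those in $I$. At offset $d\in\{0,\dots,N-1\}$ the receiver observes $\vz[n]=\mA\vx[n]$, $n=1,\dots,N_b$, where
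\begin{equation}
\vx[n]=\begin{bmatrix}\mG_{[N-d,N)}\,\vs[n-1]\\ \mG_{[0,N-d)}\,\vs[n]\end{bmatrix}+\vw[n].
\label{eq:model}
\end{equation}
Here $\vs[n]\in\mathbb C^K$ is the data on the active subcarriers, and the noise is white circular Gaussian with unit variance. The oracle supplies $\vs[0]$ and $\vs[N_b]$, so we subtract them and take both to be zero.

For a matrix pencil $\mY(\lambda)=\mY^{(0)}+\lambda\mY^{(1)}$, let $\cB[\mY]$ be the block bidiagonal matrix of the map
\[
(\vs[n])_{n=1}^{N_b-1}\mapsto\big(\mY^{(1)}\vs[n-1]+\mY^{(0)}\vs[n]\big)_{n=1}^{N_b}.
\]
This map multiplies $\sum_n\vs[n]\lambda^n$ by $\mY(\lambda)$. By Parseval's identity,
\begin{equation}
\begin{aligned}
\smin(\cB[\mY])&\ge\min_\lambda\smin(\mY(\lambda)),\\
\|\cB[\mY]\|&\le\max_\lambda\|\mY(\lambda)\|.
\end{aligned}
\label{eq:parseval}
\end{equation}

Put $\mOm\triangleq\diag(e^{j2\pi k/N_o})_{k\in\sS}$, so that $\vg_{t+1}=\vg_t\mOm$. Put also $\mD\triangleq\mOm^N=\diag(\mu_k)$ and $\mC_d\triangleq\mA_{[0,d)}\mG_{[0,d)}$. In terms of the unitarily rotated data $\mOm^{-d}\vs[n]$, the system matrix of (\ref{eq:model}) is $\cB[\mT_d]$, where
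\begin{equation}
\mT_d(\lambda)\triangleq\mA\begin{bmatrix}\lambda\mG_{[N,N+d)}\\ \mG_{[d,N)}\end{bmatrix}
=\mC_N-\mC_d(\mI-\lambda\mD).
\label{eq:T}
\end{equation}

The noise enters before $\mA$. Hence only the row space of $\mA$ matters, and enlarging it cannot hurt. We therefore take the rows of $\mA$ to be orthonormal and define the \emph{noise gain}
\[
\Gamma_d(\mA)\triangleq\smin(\cB[\mT_d])^{-2},\qquad
\Gamma^\star\triangleq\inf_{\mA}\max_d\Gamma_d(\mA).
\]
Thus $\Gamma_d(\mA)$ is the largest eigenvalue of the least squares error covariance, which here equals the Cram\'er--Rao bound. In constructions it is convenient to drop the normalization. Any nonzero $\mA$ factors as $\mE\bar\mA$, where $\bar\mA$ has $M$ orthonormal rows and $\|\mE\|=\|\mA\|$. So, with $\mT_d$ formed from $\mA$,
\begin{equation}
\Gamma_d(\bar\mA)\le\|\mA\|^2\,\smin(\cB[\mT_d])^{-2}.
\label{eq:normalize}
\end{equation}

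A set of subcarriers is \emph{$\Delta$-separated} if its elements are at least $\Delta$ apart modulo $N_o$. We always take $1\le\Delta\le N_o/K$. If $\sS$ is $\Delta$-separated, then for every interval $I$,
\begin{equation}
\Big\|\mG_I^H\mG_I-\frac{|I|}{N_o}\mI\Big\|\le\frac1\Delta .
\label{eq:sieve}
\end{equation}
This is the large sieve inequality. To obtain it, write the off-diagonal entries by means of
\[
\sum_{t=a}^{b}e^{j2\pi t\xi}=\frac{e^{j\pi(2b+1)\xi}-e^{j\pi(2a-1)\xi}}{2j\sin\pi\xi}
\]
and apply (\ref{eq:mv}) with $\epsilon=\Delta/N_o$ to each of the two terms. For any $\sS$, the columns of $\mG_I$ are orthonormal when $|I|=N_o$. Therefore
\begin{equation}
\mI\preceq\mG_I^H\mG_I\preceq2\mI\quad\text{when }|I|=N.
\label{eq:full}
\end{equation}

\section{Effects of Timing Offset on the Noise Gain}
\label{sec:effects}
By (\ref{eq:T}), moving the offset through one period turns $\mT_0=\mC_N$ into $\mT_N=\lambda\mC_N\mD$. For square matrices this raises the winding number of the determinant by $K$, which cannot happen without passing near a singular matrix. For tall matrices we use the real-valued substitute
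\[
W(\mU)\triangleq\frac1{2\pi}\int_0^{2\pi}\operatorname{Im}\tr\big(\mU^\dagger\partial_\theta\mU\big)\,d\theta ,
\]
defined for smooth $2\pi$-periodic $\mU(\theta)$ of full column rank. This is a Berry phase, and following it along a cycle is the idea behind the Thouless pump \cite{thouless83}. What we need is that its rate of change is limited by $r$, however large $K$ is.

\begin{lem}
\label{lem:winding}
Let $\mU(\alpha,\theta)$ be a smooth $(K+r)\times K$ matrix function of full column rank, $2\pi$-periodic in $\theta$. Then
\[
\Big|\frac{d}{d\alpha}W(\mU(\alpha,\cdot))\Big|
\le2r\max_\theta\frac{\|\partial_\alpha\mU\|\,\|\partial_\theta\mU\|}{\smin(\mU)^2}.
\]
\end{lem}
\begin{proof}
Let $\mQ=(\mU^H\mU)^{-1}$ and $\mP=\mI-\mU\mU^\dagger$, a projector of rank $r$. Differentiating $\mU^\dagger=\mQ\mU^H$ gives
$\partial\mU^\dagger=-\mU^\dagger(\partial\mU)\mU^\dagger+\mQ(\partial\mU)^H\mP$.
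By cyclicity of the trace,
\begin{multline*}
\partial_\alpha\tr(\mU^\dagger\partial_\theta\mU)-\partial_\theta\tr(\mU^\dagger\partial_\alpha\mU)\\
=\tr\big(\mQ(\partial_\alpha\mU)^H\mP\,\partial_\theta\mU\big)
-\tr\big(\mQ(\partial_\theta\mU)^H\mP\,\partial_\alpha\mU\big).
\end{multline*}
Each matrix on the right has rank at most $r$ and norm at most $\|\partial_\alpha\mU\|\|\partial_\theta\mU\|/\smin(\mU)^2$. The second term on the left integrates to zero over $\theta$.
\end{proof}

The next two theorems give the lower and the upper bound. The bad offset in the first one lies in the range where \cite{rvc15} guarantees full rank.

\begin{thm}
\label{thm:lower}
Let $\sS$ be a union of $\nu$ sets, each $\Delta$-separated, where $\Delta\le N_o/K$. For every measurement matrix $\mA$ there is an offset $K\le d\le N-K$ with
\[
\frac1{\Gamma_d(\mA)}\le\max\Big\{25\Big(\frac{\nu r}{K}\Big)^{2/3},\ \frac{6\nu}{\Delta}\Big\}+\frac{\pi^2}{N_b^2}.
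\]
\end{thm}
\begin{proof}
Let $\sigma$ be the minimum of $\smin(\mT_d(\lambda))$ over all $\lambda$ and $K\le d\le N-K$. By (\ref{eq:T}) and (\ref{eq:full}), both $\|\mT_d\|$ and $\|\mC_d\|$ are at most $\sqrt2$. In particular $\sigma^2\le2$. We first show that $\sigma^2$ is at most the maximum in the statement. We may assume $\sigma^2>6\nu/\Delta$.

Put $m=\lfloor\sigma^2N_o/(3\nu)\rfloor$. Then $m\ge\lfloor2N_o/\Delta\rfloor\ge2K\ge2$. It follows that $m\ge2\sigma^2N_o/(9\nu)$ and $N/m\le9\nu/\sigma^2$. Applying (\ref{eq:sieve}) to each of the $\nu$ parts of $\sS$ gives
\begin{equation}
\|\mG_I\|^2\le\nu\Big(\frac m{N_o}+\frac1\Delta\Big)\le\frac{\sigma^2}2\quad\text{for }|I|\le m.
\label{eq:short}
\end{equation}
Choose offsets $K=d_0<\dots<d_J=N-K$ with gaps at most $m$ and $J\le N/m+1$. Set $\mU_p=\mT_{d_p}$ for $p\le J$, and $\mU_{J+1}=\lambda\mT_K\mD$. Directly from the definition of $W$,
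\begin{equation}
W(\mU_{J+1})-W(\mU_0)=K.
\label{eq:pump}
\end{equation}

Consecutive members of this list are close. For $p<J$ and $I=[d_p,d_{p+1})$ we have
$\mU_p-\mU_{p+1}=\mA_I\mG_I(\mI-\lambda\mD)$. For the last pair,
\begin{align*}
&\mU_J-\mU_{J+1}=(\mC_N-\mC_{N-K}+\lambda\mC_K\mD)(\mI-\lambda\mD)\\
&\quad=\big[\mA_{[N-K,N)},\ \lambda\mA_{[0,K)}\big]\,\mG_{[N-K,N+K)}(\mI-\lambda\mD).
\end{align*}
The two column sets here are disjoint, so the first factor has norm at most one. Since $2K\le m$, (\ref{eq:short}) gives $\|\mU_p-\mU_{p+1}\|\le\sqrt2\,\sigma$ for all $p\le J$.

Now let $\mU=(1-\alpha)\mU_p+\alpha\mU_{p+1}$ with $0\le\alpha\le1$. For a unit vector $\vf$,
\begin{align*}
\|\mU\vf\|^2={}&(1-\alpha)\|\mU_p\vf\|^2+\alpha\|\mU_{p+1}\vf\|^2\\
&-\alpha(1-\alpha)\|(\mU_p-\mU_{p+1})\vf\|^2\ \ge\ \sigma^2/2 .
\end{align*}
Moreover $\|\partial_\theta\mU\|\le\sqrt2$ for $p<J$, and $\|\partial_\theta\mU\|\le2\sqrt2$ for $p=J$. By Lemma \ref{lem:winding}, $W$ changes by at most $8r/\sigma$ in each of the first $J$ steps, and by at most $16r/\sigma$ in the last. As $J+2\le9\nu/\sigma^2+3\le15\nu/\sigma^2$, (\ref{eq:pump}) yields
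\[
K\le8(J+2)\,r/\sigma\le120\,\nu r/\sigma^3 .
\]
Hence $\sigma^2\le25(\nu r/K)^{2/3}$, as claimed.

It remains to pass to finite $N_b$. Take $d$, $\lambda$ and a unit vector $\vf$ that attain $\sigma$. Put $\vp=\lambda\mC_d\mD\vf$ and $\vq=(\mC_N-\mC_d)\vf$. Then $\|\vp+\vq\|=\sigma$, and $\|\vp\|^2+\|\vq\|^2\le\|\mG_{[d,N+d)}\vf\|^2\le2$. Apply $\cB[\mT_d]$ to $\vs[n]=\lambda^{-n}a_n\vf$ with $a_n=\sin(\pi n/N_b)$. The output is $\lambda^{-n}(a_{n-1}\vp+a_n\vq)$. Since $\sum a_{n-1}a_n=\cos(\pi/N_b)\sum a_n^2$, the ratio of output to input energy is
\[
\|\vp+\vq\|^2-2\Big(1-\cos\frac\pi{N_b}\Big)\operatorname{Re}(\vp^H\vq)\le\sigma^2+\frac{\pi^2}{N_b^2}.
\]
This ratio is at least $1/\Gamma_d(\mA)$.
\end{proof}

\begin{thm}
\label{thm:upper}
There is an absolute constant $c_0\ge1$ with the following property. Let $\Lambda=\min\{(K/r)^{2/3},N_b^2\}$, and let $\sS$ be $\Delta$-separated with $c_0\Lambda\le\Delta\le N_o/K$. Then there is a measurement matrix $\mA$, depending on $\sS$, such that $\Gamma_d(\mA)\le c_0\Lambda$ for every $d\in\{0,\dots,N-1\}$.
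\end{thm}
\begin{proof}
The matrix is given in Section \ref{sec:unknown} and analyzed in the Appendix.
\end{proof}

Theorem \ref{thm:lower} with $\nu=1$ and Theorem \ref{thm:upper} together prove (\ref{eq:law}). The exponent can be understood as follows. Suppose that $N_b$ is large and the gain is at most $\Gamma$ at all offsets. Shifting the offset by $N/\Gamma$ samples affects a fraction of about $1/\Gamma$ of the signal energy, so there are only about $\Gamma$ essentially different offsets. Between two neighboring ones, a spare measurement can carry about $\sqrt\Gamma$ units of winding. The total winding is $K$, which forces $K\lesssim r\Gamma^{3/2}$. A matrix that meets this bound must use its spare measurements at nearly full capacity throughout the period.

\section{Design of the Measurement Matrix}
\label{sec:design}

\subsection{Known timing offset}
If $d$ is available when $\mA$ is chosen, neither spare measurements nor separation are needed.

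\begin{prop}
\label{prop:known}
For every $\sS$ and $d$ there is a $K\times N$ matrix $\mA$ with $\Gamma_d(\mA)\le2$.
\end{prop}
\begin{proof}
Let $\mV_1=\mG_{[N,N+d)}$ and $\mV_2=\mG_{[d,N)}$. By (\ref{eq:full}), $\mV_1^H\mV_1+\mV_2^H\mV_2\succeq\mI$. So there is an invertible $\mE$ with $\|\mE\|\le1$ for which the Gram matrices of $\mV_1\mE$ and $\mV_2\mE$ are diagonal and sum to $\mI$. For each $i$, take the longer of the $i$-th columns of $\mV_1\mE$ and $\mV_2\mE$. Normalize it, place it on $[0,d)$ or $[d,N)$ respectively, and let its conjugate transpose be the $i$-th row of $\mA$. These rows are orthonormal, and $\mT_d(\lambda)\mE$ is diagonal with entries of modulus at least $1/\sqrt2$. Hence $\smin(\mT_d(\lambda))\ge1/\sqrt2$, and (\ref{eq:parseval}) applies.
\end{proof}

\subsection{Unknown timing offset}
\label{sec:unknown}
By (\ref{eq:T}), $\mA$ acts only through the path $d\mapsto\mC_d$. We design this path first and derive $\mA$ from it. A \emph{schedule of length $L\ge1$} is a continuous, piecewise smooth map $\mX:[0,L]\to\mathbb C^{M\times K}$ with
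\begin{equation}
\mX(0)=\mZero,\quad\|\dot\mX\|\le3,\quad\int_0^L\dot\mX\dot\mX^H\,d\tau\preceq48\,\mI .
\label{eq:schedule}
\end{equation}
Its pencil at time $\tau$ is
\[
\mY_\tau(\lambda)\triangleq\mX(L)-\mX(\tau)(\mI-\lambda\mD).
\]
The schedule has \emph{margin} $\delta\in(0,1]$ if $\smin(\cB[\mY_\tau])\ge\delta$ for all $\tau$. Given such a schedule, let $J=\lceil20L/\delta\rceil$, $m=\lfloor N_o/J\rfloor$, $\tau_p=pL/J$ and $I_p=[(p-1)m,pm)$. Define
\begin{equation}
\mA_{I_p}=\big(\mX(\tau_p)-\mX(\tau_{p-1})\big)\mG_{I_p}^\dagger,\quad p=1,\dots,J,
\label{eq:A}
\end{equation}
and let the other columns be zero. For sufficiently separated $\sS$ this gives a noise gain of $O(L/\delta^2)$ (Lemma \ref{lem:realize}). We therefore need a short schedule with constant margin.

When $\Lambda=N_b^2$, a straight line will do. Otherwise we divide $\sS$ into $r$ groups and give each group one spare measurement. The rest of this section describes the schedule for one group, so we take $r=1$.

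\emph{Relays and passengers.} Let $R$ be the largest integer with $30\cdot27^R\le K$, or $R=0$ if $K<30$. We select $(9^{R+1}-1)/8$ subcarriers, called \emph{relays}, whose phases $\mu_k$ lie on an arc of length $2^{-R-2}$. For $R=0$ any one subcarrier will do. For $R\ge1$, cut the circle into $26\cdot2^R$ equal arcs. Each is short enough, and one of them contains at least $\frac{30}{26}9^R\ge\frac98 9^R$ phases.

Arrange the relays in a complete $9$-ary tree, with the leaves at height $0$ and the root at height $R$. Multiplying all $\mu_k$ by a common phase only rotates $\lambda$, so we may assume that
\begin{equation}
|\mu_v-1|\le2^{-R-2}\quad\text{for every relay }v.
\label{eq:phase}
\end{equation}
The other subcarriers are \emph{passengers}. Attach them to the $9^R$ leaves, at most $\ell\triangleq\lceil K/9^R\rceil$ to each. Note that
\begin{equation}
\ell\le810\cdot3^R,\qquad 9^R\le K^{2/3}.
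\label{eq:sizes}
\end{equation}
If $k$ is passenger number $i\in\{0,\dots,\ell-1\}$ of its leaf, put $\zeta_k=\pm je^{ji/(2\ell)}$, with the sign chosen so that $\operatorname{Re}(\zeta_k\mu_k)\le0$. Since also $|\operatorname{Re}\zeta_k|\le1/2$,
\begin{equation}
|1-\zeta_k\mu_k|\ge\sqrt2,\qquad|1-\zeta_k|\ge1 .
\label{eq:zeta}
\end{equation}
The points $\zeta_k$ of one leaf are at least $1/(2\ell)$ apart in angle.

\emph{The matrix $\mX$.} There is one row for each subcarrier and one spare row. Let $k^+$ denote the parent of $k$. The parent of a passenger is its leaf, and the parent of the root is the spare row. Each subcarrier has a position $\rho_k(\tau)\in[0,1]$ and a coupling $\beta_k(\tau)\ge0$, both initially zero. The only nonzero entries of column $k$ are $[\mX]_{k^+,k}=-\beta_k$ and
\begin{equation}
[\mX]_{k,k}=\begin{cases}\rho_k,&k\text{ a relay},\\[2pt]
\dfrac{\ell\rho_k}{\rho_k-(1-\rho_k)\zeta_k\mu_k},&k\text{ a passenger}.\end{cases}
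\label{eq:X}
\end{equation}

\emph{The motion.} The following stages run one after another. Every parameter change is linear in time.
\begin{itemize}
\item Stage 1, of duration $\ell^2$: for all passengers, move $\rho_k$ to $\frac12-\frac1{2\ell}$ and $\beta_k$ to $1$.
\item Stage 2: visit the root.
\item Stage 3, of duration $\ell^2$: for all passengers, move $\rho_k$ to $1$ and $\beta_k$ to $0$.
\end{itemize}
A \emph{visit} to a relay $v$ of height $h$ consists of four steps:
\begin{enumerate}
\item[(a)] Raise $\beta_v$ to $2^h$, in time $4^h$.
\item[(b)] If $h>0$, visit the nine children in turn. If $h=0$, move $\rho_k$ to $\frac12+\frac1{2\ell}$ for all passengers of $v$ together, in unit time.
\item[(c)] Move $\rho_v$ to $1$, in unit time.
\item[(d)] Lower $\beta_v$ to $0$, in time $4^h$.
\end{enumerate}

Whenever a position passes $1/2$, a diagonal entry of $\mY_\tau(\lambda)$ vanishes at some $\lambda$. At that moment the subcarrier is linked through the tree to the spare row, which replaces the lost equation. The passengers of a leaf can pass together because their entries vanish at different points $\zeta_k$. This provides the factor $\sqrt\Gamma$ of Section \ref{sec:effects}, and the number of leaves provides the factor $\Gamma$. The growing couplings $2^h$ keep noise from accumulating along the tree.

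\section{Examples and Analysis}
\label{sec:examples}
In the first example we take the smallest rate allowed by \cite[Theorem 2]{rvc15}, namely $r=\lceil K/N_b\rceil$. Then $K/r\asymp\min\{N_b,K\}$. Under the separation assumed in Theorem \ref{thm:upper},
\[
\Gamma^\star\asymp\min\{N_b,K\}^{2/3}.
\]
Conversely, fix a target gain $\gamma\ge c_0$, and let $\Delta$ and $N_b^2$ exceed a large constant times $\gamma$. The two theorems show that the least $r$ with $\Gamma^\star\le\gamma$ has order $\lceil K\gamma^{-3/2}\rceil$. So a bounded gain costs a fixed fraction of extra measurements, however long the observation is.

In the second example the law can be completed for all spacings. Let $K$ divide both $N_o$ and $\Ncp$, and let $\sS$ consist of the multiples of $\Delta=N_o/K$. Then
\begin{equation}
\Gamma^\star\asymp\min\big\{(K/r)^{2/3},\ N_b^2,\ N_o/K\big\}.
\label{eq:comb}
\end{equation}
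The lower bound is Theorem \ref{thm:lower}, and for $\Delta\ge c_0\Lambda$ the upper bound is Theorem \ref{thm:upper}. For $\Delta<c_0\Lambda$, keep just the first $K$ samples of each block. Here $\mD=\mI$, so $\mT_d(\lambda)$ is $\mG_{[0,K)}$ with some rows multiplied by $\lambda$. Its Gram matrix is $\mI/\Delta$, so the gain is $\Delta$. Thus each of the three terms in Theorem \ref{thm:lower} has the right order when $\nu=1$.

In the third example $\sS$ is a uniformly random set of size $K\ge2$, as in the simulations of \cite{rvc15}. Put $\Delta=N_o/K$. The probability that some element has $\nu$ others at distance less than $\Delta$ is at most
\[
K\binom{K-1}{\nu}\Big(\frac{2\Delta}{N_o-1}\Big)^\nu\le\frac{K2^\nu}{\nu!}.
\]
For $\nu=\lceil\log_2K\rceil$ this tends to zero as $K\to\infty$. Outside this event, greedy coloring splits $\sS$ into $\nu$ sets that are $\Delta$-separated, and Theorem \ref{thm:lower} gives
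\[
\Gamma^\star\gtrsim\min\Big\{\Big(\frac K{r\log K}\Big)^{2/3},\ N_b^2,\ \frac{N_o}{K\log K}\Big\}.
\]
A union bound over pairs also shows that $\sS$ is $c_0\Lambda$-separated with probability at least $1-c_0\Lambda K^2/N_o$. Hence (\ref{eq:law}) itself holds for almost all active sets when $N_o/(\Lambda K^2)\to\infty$.

\section{Conclusion}
\label{sec:conclusion}
We determined, up to absolute constants, the optimal noise gain of oracle-assisted compressive recovery of well-separated OFDM subcarriers when one matrix must serve all timing offsets. It is $\min\{(K/(M-K))^{2/3},N_b^2\}$, compared with at most two when the offset is known in advance. The gain refers to the worst offset and the worst direction in the data space, and we make no claim about the average error. The exact order for contiguous bands of subcarriers, and for matrices chosen without knowledge of the active set, is not determined here.

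\section*{Appendix: Proof of Theorem \ref{thm:upper}}
We need two lemmas. The first converts a schedule into a measurement matrix, and the second analyzes the tree.

\begin{lem}
\label{lem:realize}
Suppose that a schedule has length $L$ and margin $\delta$, and that $\sS$ is $\Delta$-separated with $\Delta\ge84L/\delta$. Then the matrix (\ref{eq:A}), normalized as in (\ref{eq:normalize}), has gain at most $384L/\delta^2$ at every offset.
\end{lem}
\begin{proof}
We have $4J\le84L/\delta\le\Delta\le N_o$, so $3/(4J)\le m/N_o\le1/J$. By (\ref{eq:sieve}),
\[
\frac1{2J}\mI\preceq\mG_{I_p}^H\mG_{I_p}\preceq\frac5{4J}\mI .
\]
Write $\mE_p=\mX(\tau_p)-\mX(\tau_{p-1})$. By the Cauchy--Schwarz inequality,
\[
\mA\mA^H\preceq2J\sum_p\mE_p\mE_p^H\preceq2L\int_0^L\dot\mX\dot\mX^Hd\tau\preceq96L\,\mI .
\]
Since $\mA_{I_p}\mG_{I_p}=\mE_p$, we have $\mC_{pm}=\mX(\tau_p)$, and $\mC_d=\mX(L)$ for $Jm\le d\le N$. For $d\in I_p$,
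\[
\|\mC_d-\mX(\tau_{p-1})\|\le\|\mA_{I_p}\|\|\mG_{I_p}\|\le\frac{3L}J\sqrt{\frac52}\le\frac\delta4 .
\]
Thus for every $d$ there is a $\tau$ with $\|\mT_d(\lambda)-\mY_\tau(\lambda)\|\le\delta/2$ for all $\lambda$. By (\ref{eq:parseval}), $\smin(\cB[\mT_d])\ge\delta/2$. Now apply (\ref{eq:normalize}).
\end{proof}

\begin{lem}
\label{lem:tree}
For every $K\ge1$ and all phases $\mu_k$, the $(K+1)\times K$ matrix function of Section \ref{sec:unknown} is a schedule of length $L\lesssim K^{2/3}$, and $\smin(\mY_\tau(\lambda))\gtrsim1$ for all $\tau$ and $\lambda$.
\end{lem}
\begin{proof}
For $|a|=|a'|=1$ and $0\le\rho\le1$,
\[
|\rho a-(1-\rho)a'|^2=(2\rho-1)^2+4\rho(1-\rho)\,\frac{|a-a'|^2}4 .
\]
The right side is a convex combination of $1$ and $|a-a'|^2/4$. Hence
\begin{equation}
\max\Big\{|2\rho-1|,\frac{|a-a'|}2\Big\}\le|\rho a-(1-\rho)a'|\le1 .
\label{eq:chord}
\end{equation}
By (\ref{eq:zeta}), the denominator in (\ref{eq:X}) therefore has modulus between $1/\sqrt2$ and $1$.

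\emph{1) Length and speed.} There are $9^{R-h}$ relays of height $h$. By (\ref{eq:sizes}),
\[
L\le2\ell^2+\sum_{h=0}^R9^{R-h}(2\cdot4^h+2)\lesssim9^R\le K^{2/3}.
\]
For a passenger, the derivative of (\ref{eq:X}) with respect to $\rho_k$ has modulus $\ell/|\rho_k-(1-\rho_k)\zeta_k\mu_k|^2\le2\ell$. Its diagonal entry thus moves at speed at most $1/\ell$ in Stages 1 and 3, and at most $2$ in step (b). The diagonal entry of a relay moves at unit speed for unit time. So the diagonal part $\mX_1$ of $\mX$ satisfies $\|\dot\mX_1\|\le2$ and $\int\dot\mX_1\dot\mX_1^H\preceq6\mI$.

The remaining part $\mX_2$ has one entry per column, so $\dot\mX_2\dot\mX_2^H$ is diagonal. Each row of $\dot\mX_2$ has norm at most one, whence $\|\dot\mX_2\|\le1$. The integral of $\dot\beta_k^2$ is $2$ for a relay and $2/\ell^2$ for a passenger. A row contains the couplings of at most nine relays or of at most $\ell$ passengers, so $\int\dot\mX_2\dot\mX_2^H\preceq18\mI$. Since $\dot\mX\dot\mX^H\preceq2\dot\mX_1\dot\mX_1^H+2\dot\mX_2\dot\mX_2^H$, (\ref{eq:schedule}) follows.

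\emph{2) The pencil.} Fix $\tau$ and $\lambda$. By continuity we may assume that $\tau$ is not an endpoint of a stage or step. Write $\mY=\mY_\tau(\lambda)$, with entries $Y_{i,k}$, and put $u_k=1-\lambda\mu_k$. At time $L$ all positions are one and all couplings are zero. Hence $Y_{k^+,k}=\beta_ku_k$ for all $k$, and $Y_{v,v}=1-\rho_vu_v$ for a relay $v$. Note that $|Y_{v,v}|=1$ if $\rho_v\in\{0,1\}$. For a passenger,
\[
Y_{k,k}=\ell\mu_k\,\frac{\rho_k\lambda-(1-\rho_k)\zeta_k}{\rho_k-(1-\rho_k)\zeta_k\mu_k},
\]
so that (\ref{eq:chord}) gives
\begin{equation}
|Y_{k,k}|\ge\ell\max\big\{|2\rho_k-1|,\ |\lambda-\zeta_k|/2\big\}.
\label{eq:pass}
\end{equation}
Let $\vy=\mY\vf$. We must show that $\|\vf\|\lesssim\|\vy\|$.

Call $(\tau,\lambda)$ \emph{critical} if $|1-\lambda|>1/2$ and $\tau$ lies either in step (b) of a leaf or in step (c) of some relay. If it is critical and $\tau$ lies in step (b) of a leaf that has passengers, let $k^*$ be a passenger of that leaf whose $\zeta_k$ is nearest to $\lambda$. In all other cases there is no $k^*$.

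\emph{3) Passengers other than $k^*$.} Rank the passengers of each leaf as $i=0,1,\dots$ by the angular distance of $\zeta_k$ from $\lambda$, with $k^*$ first when it is among them. The distance at rank $i$ is at least $i/(4\ell)$, because the points are $1/(2\ell)$ apart. A chord is at least $2/\pi$ times its angle, so (\ref{eq:pass}) gives $|Y_{k,k}|\ge i/(4\pi)$.

Consider a passenger $k\ne k^*$ of rank zero. If its leaf is not in step (b), then $|2\rho_k-1|\ge1/\ell$. Otherwise $|1-\lambda|\le1/2$, and $|\lambda-\zeta_k|\ge1/2$ by (\ref{eq:zeta}). In both cases $|Y_{k,k}|\ge1/4$. Consequently, for every leaf $v$,
\begin{equation}
\sum_{k^+=v,\ k\ne k^*}|Y_{k,k}|^{-2}\lesssim1 .
\label{eq:sum}
\end{equation}
The row of a passenger reads $y_k=Y_{k,k}f_k$. Hence $|f_k|\lesssim|y_k|$ for all passengers $k\ne k^*$. By (\ref{eq:sum}) and the Cauchy--Schwarz inequality, their contribution to row $v$ satisfies
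\[
\Big|\sum_{k^+=v,\ k\ne k^*}\beta_ku_kf_k\Big|^2\lesssim\sum_{k^+=v}|y_k|^2 .
\]
Subtract these contributions from the leaf entries of $\vy$ and call the result $\tilde\vy$. Then $\|\tilde\vy\|\lesssim\|\vy\|$.

\emph{4) Reduction to a path.} The relays whose visits are in progress form a path $v_R,v_{R-1},\dots,v_b$ from the root, indexed by height. In Stages 1 and 3 we let the path consist of the root alone. A relay $v$ off the path has $\beta_v=0$ and $\rho_v\in\{0,1\}$, and any relays below it are off the path too. So $|f_v|=|\tilde y_v|$, and $f_v$ occurs in no other row.

On the path we abbreviate the index $v_h$ to $h$ and put $\kappa_h=\beta_hu_h$. We give the spare row the index $R+1$ and set $f_{R+1}=0$. For $b<h\le R$ we have $\beta_h=2^h$ and $\rho_h=0$. Therefore
\begin{align}
\tilde y_h&=f_h+\kappa_{h-1}f_{h-1},\qquad b<h\le R+1,\label{eq:path}\\
\tilde y_b&=Y_{b,b}f_b+u_{k^*}f_{k^*},\label{eq:bottom}
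\end{align}
where the last term is absent if there is no $k^*$. Equation (\ref{eq:path}) can be solved upward or downward:
\begin{align}
|f_h|&\le|\tilde y_h|+|\kappa_{h-1}||f_{h-1}|,\label{eq:up}\\
|f_h|&\le|\kappa_h|^{-1}\big(|\tilde y_{h+1}|+|f_{h+1}|\big).\label{eq:down}
\end{align}

We will use the following fact. Let nonnegative numbers satisfy $\xi_0=0$ and $\xi_i\le4\eta_i+\omega_i\xi_{i-1}$ for $i\ge1$. Suppose that all factors $\omega_i$ are at most $4$, and that all but three are at most $1/2$. Then a product of $n$ consecutive factors is at most $8^32^{-n}$. So $\xi_i\lesssim\sum_{n<i}2^{-n}\eta_{i-n}$, and Young's inequality gives
\begin{equation}
\textstyle\sum_i\xi_i^2\lesssim\sum_i\eta_i^2 .
\label{eq:fact}
\end{equation}

\emph{5) The critical case.} Here also $\beta_b=2^b$. By (\ref{eq:phase}), $|u_h|\ge1/4$ along the path. Thus $|\kappa_h|^{-1}\le2^{2-h}$ for $b\le h\le R$. Use (\ref{eq:down}) for $h=R,\dots,b$. Then (\ref{eq:fact}) gives $\sum_h|f_h|^2\lesssim\|\tilde\vy\|^2$.

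If $k=k^*$ exists, then $|Y_{k,k}f_k|=|y_k|$, and $|u_kf_k|\le|\tilde y_b|+|f_b|$ by (\ref{eq:bottom}). The two coefficients cannot both be small, since (\ref{eq:pass}) and (\ref{eq:zeta}) give
\[
2|Y_{k,k}|+|u_k|\ge|\lambda-\zeta_k|+|\lambda-\bar\mu_k|\ge\sqrt2 .
\]
Hence $|f_{k^*}|\lesssim\|\vy\|$.

\emph{6) The noncritical case.} There is no $k^*$. Either $\rho_b\in\{0,1\}$, or $|1-\lambda|\le1/2$ and then $|u_b|\le3/4$. In both cases $|Y_{b,b}|\ge1/4$, so $|f_b|\le4|\tilde y_b|$.

Let $q$ be the least integer in $\{0,\dots,R\}$ with $2^q|1-\lambda|\ge1$, and let $q=R+1$ if there is none. By (\ref{eq:phase}), $|u_h|$ differs from $|1-\lambda|$ by at most $2^{-R-2}\le2^{-q-1}$. It follows that
\begin{align*}
|\kappa_{h-1}|&\le2^{h+1-q}&&\text{for }b<h\le\min\{q,R\},\\
|\kappa_h|^{-1}&\le2^{q+1-h}&&\text{for }\max\{q,b\}<h\le R .
\end{align*}
In the first range use (\ref{eq:up}), starting from the bound on $f_b$. In the second use (\ref{eq:down}), starting from $f_{R+1}=0$. The two ranges cover $b<h\le R$, and (\ref{eq:fact}) applies to each. Again $\sum_h|f_h|^2\lesssim\|\tilde\vy\|^2$.

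In either case, adding the bounds for the passengers, the relays off the path and the relays on the path gives $\|\vf\|\lesssim\|\vy\|$.
\end{proof}

We can now prove Theorem \ref{thm:upper}. By Lemma \ref{lem:realize}, it is enough to find a schedule with $L\lesssim\Lambda$ and $\delta\gtrsim1$.

Suppose first that $\Lambda=(K/r)^{2/3}$, so that $r\ge1$. Split $\sS$ into $r$ nonempty groups of size at most $\lceil K/r\rceil\le2K/r$. Apply Lemma \ref{lem:tree} to each group, and hold each schedule constant after it ends. The block diagonal matrix formed from these schedules has $K+r$ rows, satisfies (\ref{eq:schedule}), and has length $L\lesssim(K/r)^{2/3}$. By (\ref{eq:parseval}), it has a margin $\delta\gtrsim1$.

Suppose next that $\Lambda=N_b^2$. Take $L=N_b^2$ and $\mX(\tau)=(\tau/N_b)\mI$, padded with $r$ zero rows. This satisfies (\ref{eq:schedule}). With $\rho=\tau/L$, the nonzero part of the pencil is $N_b((1-\rho)\mI+\rho\lambda\mD)$. The adjacency matrix of a path on $N_b-1$ vertices has norm $2\cos(\pi/N_b)$, so $\sum_n\|\vs[n-1]\|\|\vs[n]\|\le\cos(\pi/N_b)\sum_n\|\vs[n]\|^2$. Hence
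\begin{align*}
\smin(\cB[\mY_\tau])^2&\ge N_b^2\Big(1-2\rho(1-\rho)\Big(1+\cos\frac\pi{N_b}\Big)\Big)\\
&\ge N_b^2\sin^2\frac\pi{2N_b}\ \ge\ 1 .
\end{align*}
The margin is one, and the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{tropp10}
J.~A. Tropp, J.~N. Laska, M.~F. Duarte, J.~K. Romberg, and R.~G. Baraniuk, ``Beyond Nyquist: Efficient sampling of sparse bandlimited signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp. 520--544, 2010.

\bibitem{rvc15}
A.~Razavi, M.~Valkama, and D.~Cabric, ``Compressive identification of active OFDM subcarriers in presence of timing offset,'' arXiv:1507.02455, 2015.

\bibitem{ariascastro11}
E.~Arias-Castro and Y.~C. Eldar, ``Noise folding in compressed sensing,'' \emph{IEEE Signal Process. Lett.}, vol.~18, no.~8, pp. 478--481, 2011.

\bibitem{chen13}
Y.~Chen, A.~Goldsmith, and Y.~C. Eldar, ``On the minimax capacity loss under sub-Nyquist universal sampling,'' arXiv:1304.7751, 2013.

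\bibitem{janssen93}
A.~J. E.~M. Janssen, ``The Zak transform and sampling theorems for wavelet subspaces,'' \emph{IEEE Trans. Signal Process.}, vol.~41, no.~12, pp. 3360--3364, 1993.

\bibitem{hogan09}
J.~A. Hogan and J.~D. Lakey, ``Non-translation-invariance and the synchronization problem in wavelet sampling,'' \emph{Acta Appl. Math.}, vol.~107, pp. 373--398, 2009.

\bibitem{nitzan19}
S.~Nitzan and J.-F. Olsen, ``Balian--Low type theorems in finite dimensions,'' \emph{Math. Ann.}, vol.~373, pp. 643--677, 2019.

\bibitem{caragea26}
A.~Caragea and G.~Pfander, ``Schwartz-class Gabor windows and the Balian--Low classification,'' arXiv:2609.06255, 2026.

\bibitem{bgl10}
A.~Borichev, K.~Gr\"ochenig, and Yu.~Lyubarskii, ``Frame constants of Gabor frames near the critical density,'' arXiv:0909.4937, 2009.

\bibitem{grs24}
K.~Gr\"ochenig, J.~L. Romero, and M.~Speckbacher, ``H\"older-continuity of extreme spectral values of pseudodifferential operators, Gabor frame bounds, and saturation,'' arXiv:2407.18065, 2024.

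\bibitem{mv74}
H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp. 73--82, 1974.

\bibitem{thouless83}
D.~J. Thouless, ``Quantization of particle transport,'' \emph{Phys. Rev. B}, vol.~27, pp. 6083--6087, 1983.

\end{thebibliography}
\end{document}
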